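# A Short Proof of Convergence for Stochastic Iterative Dynamic Programming

Claude

*Autonomous unpublished manuscript*

### Abstract

The theorem of Jaakkola, Jordan, and Singh (1994), on random iterations whose mean contracts in a maximum norm, is a standard route to the convergence of Q-learning and TD(λ). Earlier proofs treat the boundedness of the iterates and their convergence by separate arguments. We give a one-page proof in which a single argument does both. When the iterate is divided by its running maximum and shifted by the tail of a convergent martingale, each update becomes a convex combination, and the theorem follows from this identity. The proof retains the two random learning rates and the unbounded noise variance of the original, and quotes only the convergence of $L^2$-bounded martingales. We also make precise the uniformity condition on the learning rates, without which the statement is false.

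---

A learner that improves its predictions by comparing them with its own later predictions is exposed to noise of its own making. The larger its errors are, the noisier its updates become. This creates a circular difficulty for convergence proofs: the noise averages out if the estimates stay bounded, and the estimates stay bounded if the noise averages out.

For Q-learning there is a proof built on the particular structure of the algorithm (Watkins & Dayan, 1992; Regehr & Ayoub, 2021). The general proofs break the circle in stages. Jaakkola, Jordan, and Singh (1994), hereafter JJS, split the error into auxiliary processes. They treat the bounded case by Dvoretzky's (1956) theorem and an induction over shrinking bounds, and then remove the boundedness assumption by a rescaling lemma (see also Szepesvári & Littman, 1999). Tsitsiklis (1994), working with one learning rate per component, first proves that averaged noise vanishes. He then proves boundedness, dividing the noise by a staircase approximation to the running maximum, and finally proves convergence by induction over shrinking boxes. Later treatments of this setting include Bertsekas and Tsitsiklis (1996), Liu (2020), and Karandikar and Vidyasagar (2021).

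Other approaches assume more. The differential equation method of Borkar and Meyn (2000) needs a fixed mean field and further conditions on the learning rates. The finite-time analyses of Chen, Maguluri, Shakkottai, and Shanmugam (2020) and Chandak (2026) use a deterministic rate common to all components. The martingale lemma in the survey of Belomestny et al. (2026) assumes a bounded process.

The present paper proves the JJS theorem without the stages. We show directly that the error is negligible compared with one plus its own running maximum. Such a sequence must tend to zero. The ingredients have precedents. Rescaling is the idea of JJS and of Tsitsiklis. Reduction to a deterministic lemma with a convergent noise series goes back at least to Derman and Sacks (1959), and absorbing the tail of that series into the iterate is the perturbed state device (Kushner & Yin, 2003). What appears to be new is the observation that, after this perturbation, rescaling is just one more term in a convex combination (Equation 9). It can then be applied at every step and needs no argument of its own.

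We first recall Markov decision problems. We then state the general theorem and deduce the convergence of Q-learning and of batch TD(λ). The proof of the theorem is in the final section and does not depend on these applications.

## Markov decision problems

Consider finitely many states $i$, each with finitely many actions $u$. Taking action $u$ in state $i$ produces a cost and a successor state, whose distribution given the past depends only on $(i,u)$. The cost has mean $\bar c_i(u)$ and finite variance, and the successor is $j$ with probability $p_{ij}(u)$. Costs are discounted by $\delta\in[0,1]$. When $\delta=1$ we assume that every policy reaches a cost-free terminal state with probability one (w.p.1). Value functions vanish at the terminal state, which is omitted from all sums.

There are weights $W(i)>0$ and a constant $\gamma\in(0,1)$ such that

$$\delta\sum_j p_{ij}(u)W(j)\le\gamma W(i)\quad\text{for all } i,u. \tag{1}$$

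For $\delta<1$ take $W=1$. For $\delta=1$ this is Proposition 2.2 of Bertsekas and Tsitsiklis (1996). By Equation 1 the operator

$$(HQ)(i,u)=\bar c_i(u)+\delta\sum_j p_{ij}(u)\min_v Q(j,v) \tag{2}$$

contracts by the factor $\gamma$ in the norm $\max_{i,u}|Q(i,u)|/W(i)$. Its fixed point $Q^*$ gives the optimal action values.

Q-learning replaces the expectation in Equation 2 by the observed cost $c_n$ and successor $s_{n+1}$:

$$Q_{n+1}(s,u)=(1-\alpha_n(s,u))Q_n(s,u)+\alpha_n(s,u)\big[c_n+\delta\min_vQ_n(s_{n+1},v)\big]. \tag{3}$$

The rate $\alpha_n(s,u)\ge0$ is chosen before these observations are made, and vanishes except at the current pair $(s_n,u_n)$.

## Convergence proof for Q-learning

Let $P_0\subset P_1\subset\cdots$ be σ-fields, with $P_n$ representing the past at step $n$. We study the process

$$\Delta_{n+1}(x)=(1-\alpha_n(x))\Delta_n(x)+\beta_n(x)F_n(x),\qquad x\in S. \tag{4}$$

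Here $\Delta_n$ is $P_n$-measurable, $\alpha_n,\beta_n,F_n$ are $P_{n+1}$-measurable, and $\alpha_n,\beta_n\ge0$. For fixed positive weights $W$ we write $\|v\|_W=\max_x|v(x)|/W(x)$.

**Theorem 1** *Suppose that the following hold w.p.1 for every $x$ and $n$, with constants $\gamma\in(0,1)$ and $C$.*

1) *$S$ is finite.*

2) *$\sum_n\alpha_n(x)=\infty$, $\sum_n\beta_n^2(x)<\infty$, and $\mathrm E\{\beta_n(x)|P_n\}\le \mathrm E\{\alpha_n(x)|P_n\}$. Moreover $\sum_n\alpha_n^2(x)<\infty$, uniformly in the weak sense that also*

$$\sum_n \mathrm E\{\alpha_n^2(x)|P_n\}<\infty. \tag{5}$$

3) *$\|\mathrm E\{F_n|P_n,\beta_n\}\|_W\le\gamma\|\Delta_n\|_W$.*

4) *$\mathrm{Var}\{F_n(x)|P_n,\beta_n\}\le C(1+\|\Delta_n\|_W)^2$.*

*Then $\Delta_n\to0$ w.p.1.*

This is Theorem 1 of JJS with two changes. First, we drop their assumptions that $\sum_n\beta_n=\infty$ and that $\alpha_n$ and $\beta_n$ are conditionally independent. Second, they require the rate conditions to hold "uniformly" without defining the term, and Equation 5 is all that we need of it. Given $\sum_n\alpha_n^2<\infty$ w.p.1, Equation 5 is automatic in the following cases.

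* *The rate $\alpha_n$ is determined by the past.* The two series are then the same. The case $\alpha_n=\beta_n$ reduces to this one by adjoining $\beta_n$ to $P_n$.

* *The rates $\alpha_n$ are bounded by a constant $A$, as under the usual convention $\alpha_n\le1$.* Let $J_n$ be the indicator of $\sum_{k<n}\alpha_k^2\le K$. Then $\mathrm E\sum_nJ_n\mathrm E\{\alpha_n^2|P_n\}=\mathrm E\sum_nJ_n\alpha_n^2\le K+A^2$, and w.p.1 some integer $K$ makes every $J_n$ equal to one.

* *The series $\sum_n\alpha_n^2$ is uniformly bounded, or uniformly convergent, over almost all sample paths.* The rates are then bounded by a constant from some nonrandom time on, and we start the process at that time.

If "uniformly" refers only to the finitely many $x$, and $\alpha_n$ is not assumed bounded, the statement is false. To see this, let $S$ be a single point and $\Delta_2=1$. For $n\ge2$ put

$$F_n=\Delta_n/2,\qquad \beta_n=2/n,\qquad \alpha_n=1/n+n\chi_n,$$

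where the $\chi_n$ are independent Bernoulli variables with means $1/n^2$. Then $\mathrm E\{\alpha_n|P_n\}=\beta_n$, and w.p.1 only finitely many $\chi_n$ are nonzero. Thus all the JJS assumptions hold on this reading. But with probability $\prod_{n\ge2}(1-n^{-2})=1/2$ every $\chi_n$ vanishes, and then $\Delta_n=1$ for all $n$. Some condition such as Equation 5 is therefore unavoidable.

**Theorem 2** *If $\sum_n\alpha_n(s,u)=\infty$ and $\sum_n\alpha_n^2(s,u)<\infty$ w.p.1 for every pair $(s,u)$, then the iterates of Equation 3 converge to $Q^*$ w.p.1.*

**Proof.** Include $s_n$, $u_n$ and $\alpha_n$ in $P_n$, so that Equation 5 holds. Following JJS, take $\Delta_n=Q_n-Q^*$ and $\beta_n=\alpha_n$. Let $F_n$ equal $c_n+\delta\min_vQ_n(s_{n+1},v)-Q^*(s_n,u_n)$ at the current pair and zero elsewhere. Its conditional mean at the current pair is $(HQ_n-HQ^*)(s_n,u_n)$, which gives assumption 3. Since $|F_n|$ is at most $|c_n|$ plus a constant multiple of $1+\|\Delta_n\|_W$, assumption 4 holds as well. □

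## The TD(λ) algorithm

TD(λ) (Sutton, 1988) predicts costs in a chain with one action per state. Suppose that the chain is absorbing, and let $B$ be the matrix $(\delta p_{ij})$. The correct predictions solve $V^*=\bar c+BV^*$.

The learner observes independent, identically distributed trials. Let $\mu(i)$ be the expected number of visits to $i$ in a trial, and assume that $\mu(i)>0$ for all $i$. Suppose that trial $n$ visits $i_1,\dots,i_m$, with costs $c_1,\dots,c_m$, before reaching the terminal state $i_{m+1}$. The batch update is

$$V_{n+1}(i)=V_n(i)+a_n(i)\sum_{t:\,i_t=i}\ \sum_{k=t}^m(\delta\lambda)^{k-t}\big[c_k+\delta V_n(i_{k+1})-V_n(i_k)\big], \tag{6}$$

where $\lambda\in[0,1]$ and the rate $a_n(i)\ge0$ is chosen before the trial. The inner sum equals $R_t-V_n(i_t)$, where

$$R_t=\sum_{k=t}^m(\delta\lambda)^{k-t}\big[c_k+\delta(1-\lambda)V_n(i_{k+1})\big]. \tag{7}$$

JJS also treat on-line updating, by a separate comparison with Equation 6 that we do not revisit.

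## Convergence of TD(λ)

**Theorem 3** *If $\sum_na_n(i)=\infty$ and $\sum_na_n^2(i)<\infty$ w.p.1 for every $i$, then the iterates of Equation 6 converge to $V^*$ w.p.1.*

**Proof.** Equation 6 has the form of Equation 4 with $\Delta_n=V_n-V^*$, $\alpha_n(i)=\beta_n(i)=\mu(i)a_n(i)$, and

$$F_n(i)=\Delta_n(i)+\frac1{\mu(i)}\sum_{t:\,i_t=i}(R_t-V_n(i)).$$

The rates are determined by the past, so assumption 2 holds. By the Markov property, the mean of $R_t$ given $P_n$ and $i_t=i$ is $(TV_n)(i)$, where

$$TV=\sum_{k\ge0}(\lambda B)^k[\bar c+(1-\lambda)BV].$$

Hence $\mathrm E\{F_n|P_n\}=TV_n-V^*$. The map $T$ fixes $V^*$, and by Equation 1 it contracts by the factor $(1-\lambda)\gamma/(1-\lambda\gamma)\le\gamma$. This gives assumption 3.

Finally, $|F_n(i)|$ is at most a constant multiple of $m\sum_k|c_k|+m^2(1+\|\Delta_n\|_W)$. The costs have bounded second moments given the state sequence, and $\mathrm E\{m^4\}<\infty$ because $m$ has a geometric tail. This gives assumption 4. □

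## Conclusions

The JJS theorem follows from the convergence of one martingale and one convexity inequality. The proof needs no prior stochastic approximation theorem, no auxiliary recursion for averaged noise, no preliminary treatment of the bounded case, and no induction over shrinking bounds. Boundedness, which is a main stage in the proofs of JJS and Tsitsiklis, is obtained in one line at the end.

The same argument tolerates outdated information, as in Tsitsiklis (1994), and a vanishing bias, as in Singh, Jaakkola, Littman, and Szepesvári (2000). The changes required are given after the proof.

## Proof of Theorem 1

We quote one result, the convergence theorem for $L^2$-bounded martingales (Williams, 1991, Section 12.1): *if $X_n$ is $P_{n+1}$-measurable, $\mathrm E\{X_n|P_n\}=0$, and $\sum_n\mathrm E\{X_n^2\}<\infty$, then $\sum_nX_n$ converges w.p.1.*

Below, $\|\cdot\|$ is the unweighted maximum norm on the finite set $S$. The argument $x$ is suppressed in formulas that hold for each component. We begin with a deterministic lemma.

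**Lemma 1** *Let $z_n$ be a bounded sequence in $\mathbb R^S$ such that, for all large $n$,*

$$z_{n+1}=\rho_n\big[(1-\alpha_n)z_n+\alpha_ng_n+\xi_n\big],\qquad \rho_n,\alpha_n\in[0,1]. \tag{8}$$

*Suppose that in each component $\sum_n\alpha_n=\infty$ and $\sum_n\xi_n$ converges, and that $\limsup\|g_n\|\le\gamma\limsup\|z_n\|$ with $\gamma\in(0,1)$. Then $z_n\to0$.*

**Proof.** Let $t_n=\sum_{k\ge n}\xi_k$, which tends to zero, and put $y_n=z_n+t_n$. Substituting $\xi_n=t_n-t_{n+1}$ in Equation 8 gives

$$y_{n+1}=\rho_n(1-\alpha_n)\,y_n+\rho_n\alpha_n\,(g_n+t_n)+(1-\rho_n)\,t_{n+1}. \tag{9}$$

The three coefficients are non-negative and sum to one.

Let $L=\limsup\|z_n\|$ and take any $c>\gamma L$. For large $n$, both $g_n+t_n$ and $t_{n+1}$ lie in $[-c,c]$. The distance $d(y)=\max(|y|-c,0)$ to this interval is convex, so Equation 9 gives

$$d(y_{n+1})\le(1-\alpha_n)\,d(y_n)\le e^{-\alpha_n}d(y_n).$$

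Thus $d(y_n)\to0$ in each of the finitely many components. Since $t_n\to0$, it follows that $L\le c$. Letting $c$ decrease to $\gamma L$ gives $L\le\gamma L$, so $L=0$. □

**Theorem 1** *Under assumptions 1–4, the process of Equation 4 converges to zero w.p.1.*

**Proof.** Dividing $\Delta_n(x)$ and $F_n(x)$ by $W(x)$ changes only the constant $C$, so we may take $W=1$. Define

$$M_n=1+\max_{k\le n}\|\Delta_k\|,\qquad z_n=\frac{\Delta_n}{M_n},\qquad f_n=\frac{F_n}{M_n},\qquad b_n=\min(\beta_n,1).$$

Then $M_n$ is nondecreasing and $P_n$-measurable, and $\|z_n\|\le1$. Assumptions 3 and 4 give

$$|\mathrm E\{f_n|P_n,\beta_n\}|\le\gamma\|z_n\|,\qquad \mathrm E\{f_n^2|P_n,\beta_n\}\le C+1.$$

Conditioning first on $(P_n,\beta_n)$ and then using assumption 2, we obtain

$$|\mathrm E\{b_nf_n|P_n\}|\le\gamma\|z_n\|\,\mathrm E\{b_n|P_n\}\le\gamma\|z_n\|\,\mathrm E\{\alpha_n|P_n\}.$$

We may therefore set, with $0/0=0$,

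$$g_n=\frac{\mathrm E\{b_nf_n|P_n\}}{\mathrm E\{\alpha_n|P_n\}},\qquad \xi_n=b_nf_n-\alpha_ng_n.$$

Writing $v_n=\mathrm E\{\alpha_n^2|P_n\}$, we have

$$\|g_n\|\le\gamma\|z_n\|,\qquad \mathrm E\{\xi_n|P_n\}=0,\qquad \mathrm E\{\xi_n^2|P_n\}\le2(C+1)\,\mathrm E\{b_n^2+v_n|P_n\}. \tag{10}$$

The series $\sum_n\xi_n$ converges w.p.1, by the usual stopping argument. Fix a component and a positive integer $K$, and let $I_n$ be the indicator of the $P_n$-measurable event $\sum_{k<n}b_k^2+\sum_{k\le n}v_k\le K$. Since $b_n\le1$, we have $\sum_nI_n(b_n^2+v_n)\le K+1$. Equation 10 then gives

$$\sum_n\mathrm E\{(I_n\xi_n)^2\}\le2(C+1)(K+1),$$

so $\sum_nI_n\xi_n$ converges w.p.1. By assumption 2, on almost every path some $K$ makes every $I_n$ equal to one.

Now fix a path on which assumption 2 and Equation 10 hold and $\sum_n\xi_n$ converges in every component. The rates tend to zero, so eventually $\alpha_n\le1$ and $b_n=\beta_n$. From then on, Equation 4 divided by $M_{n+1}$ is exactly Equation 8, with $\rho_n=M_n/M_{n+1}$. Lemma 1 gives $z_n\to0$.

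Choose $N$ such that $\|\Delta_k\|\le M_k/2$ for all $k\ge N$. For $n\ge N$ the definition of $M_n$ gives $M_n\le M_N+M_n/2$, so $M_n\le2M_N$. Hence $\Delta_n=M_nz_n\to0$. □

**Remark.** With $W=1$, the bound in assumption 4 may be weakened to $CM_n^2$, and the bound in assumption 3 to

$$\gamma\max_{\tau_n\le k\le n}\|\Delta_k\|+\epsilon_nM_n,$$

where $\tau_n\le n$ and $\epsilon_n\ge0$ are $P_n$-measurable, with $\tau_n\to\infty$ and $\epsilon_n\to0$ w.p.1. Since $M_n$ is nondecreasing, we then have $\|g_n\|\le\gamma\max_{\tau_n\le k\le n}\|z_k\|+\epsilon_n$, which suffices for Lemma 1. In the stopping argument, multiply $I_n$ by the indicator of $\epsilon_n\le K$ and replace $C+1$ by $C+(K+1)^2$. The rest of the proof is unchanged.

## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., & Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

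Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming.* Belmont, MA: Athena Scientific.

Borkar, V. S., & Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization, 38*, 447-469.

Chandak, S. (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Chen, Z., Maguluri, S. T., Shakkottai, S., & Shanmugam, K. (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *Advances in Neural Information Processing Systems, 33*.

Derman, C., & Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Annals of Mathematical Statistics, 30*, 601-606.

Dvoretzky, A. (1956). On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, 1*, 39-55.

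Jaakkola, T., Jordan, M. I., & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation, 6*, 1185-1201.

Karandikar, R. L., & Vidyasagar, M. (2021). Convergence of batch asynchronous stochastic approximation with applications to reinforcement learning. arXiv:2109.03445.

Kushner, H. J., & Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.). New York: Springer.

Liu, J. (2020). On the convergence of reinforcement learning with Monte Carlo exploring starts. arXiv:2007.10916.

Regehr, M. T., & Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Singh, S., Jaakkola, T., Littman, M. L., & Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning, 38*, 287-308.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning, 3*, 9-44.

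Szepesvári, C., & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation, 11*, 2017-2060.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning, 16*, 185-202.

Watkins, C. J. C. H., & Dayan, P. (1992). Q-learning. *Machine Learning, 8*, 279-292.

Williams, D. (1991). *Probability with Martingales.* Cambridge: Cambridge University Press.
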